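# The worst-case number of linear fractional approximations for set partitioning master problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouarab, Desaulniers, Desrosiers and Gauthier solve a column generation master problem through a sequence of linear fractional approximations that converges super-geometrically. We determine how long this sequence can be for set partitioning linear programs with $m$ rows and costs in $\{0,\ldots,C\}$. If $\ln C\le 2^m/m^{10}$, its worst-case length is $(1+o(1))L/\ln L$ as $m\to\infty$, where $L=\ln C+\frac m2\ln m$. No deterministic rule for choosing the cost parameter of the approximations improves the leading constant, as long as the rule sees the master problem only through their optimal primal and dual solutions. With binary costs the length is $(\frac12+o(1))m$. With unrestricted costs it is $2^m$ up to polynomial factors.

*Keywords:* Column generation; Set partitioning; Linear fractional program; Newton's method; Lower bound

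## 1. Introduction

Our *master problem* (*MP*) is the linear relaxation of a set partitioning model:

$$z^\star:=\min\ \mathbf c^\intercal\boldsymbol\lambda\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf 1,\quad \boldsymbol\lambda\ge\mathbf 0. \tag{1}$$

It is assumed feasible, and $\mathbf A\in\{0,1\}^{m\times n}$ has no zero column. The sum of the variables $s:=\mathbf 1^\intercal\boldsymbol\lambda$ therefore lies in $[1,m]$. For a real *target* $t$, the *approximation problem* $AMP(t)$ is

$$\mu(t):=\min\ \frac{\mathbf c^\intercal\boldsymbol\lambda-t}{\mathbf 1^\intercal\boldsymbol\lambda}\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf 1,\quad\boldsymbol\lambda\ge\mathbf 0. \tag{2}$$

**Notation.** We write $\mathbf I$ for the identity matrix, $\mathbf J$ for the all-ones matrix and $\mathbf e_1$ for the first unit vector. Unless stated otherwise, the costs belong to $\{0,\ldots,C\}$ for an integer $C\ge1$, and

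$$L:=\ln C+\tfrac m2\ln m .$$

Asymptotic statements refer to $m\to\infty$ and are uniform in $C$ over the stated range.

The scheme of Bouarab et al. [2] repeatedly solves (2), using the cost of the last solution as the next target. They show that $s$ increases along the way and that $\mu$ tends to zero super-geometrically. Their motivation is that a related method needs very few approximations on set partitioning models. This paper asks how small a number can be guaranteed on such models, and whether better targets would reduce it.

Several earlier results bear on the question. The scheme is Newton's method for the root $z^\star$ of the concave function $\mu$, so the analysis of Radzik [8] supplies an upper bound. Dadush et al. [4] obtain better guarantees in other settings by looking ahead of the Newton iterate. On the negative side, Wang et al. [10] prove that, for concave functions with slopes in a fixed negative interval, the best deterministic method has worst-case error $\exp(-k\ln k+O(k))$ after $k$ queries. That is the closest lower bound we know. It concerns accuracy on arbitrary real functions, and does not say how many queries a binary matrix with $m$ rows and bounded integer costs can force. In (1), the slopes of $\mu$ cannot be chosen freely because every variable has weight one in the denominator. If $C=1$, all the orders of magnitude in the cost must also come from the matrix.

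We prove that, for $\ln C\le2^m/m^{10}$, the scheme solves $(1+o(1))L/\ln L$ approximation problems in the worst case. For $C\ge16$, this can be written as

$$(1+o(1))\left(\frac m2+\frac{\ln C}{\ln\ln C}\right). \tag{3}$$

The same lower bound holds for every deterministic way of choosing targets from the primal and dual solutions of earlier approximations, including bisection and look-ahead. Error-free randomization can save at most a factor of $2+o(1)$. The restriction on $\ln C$ is necessary up to a polynomial factor, because the scheme always stops within $O(2^mm^2\ln m)$ iterations.

The main step is to construct set partitioning programs in which the pairs $(s,\mathbf c^\intercal\boldsymbol\lambda)$ fill a prescribed polygon. Asymptotically, the construction spends one row per bit of $s$ and two rows per factor of order $m$ in the resolution of the cost.

Section 2 defines the rules under comparison and derives the upper bound. Section 3 builds the hard master problems. Section 4 gives the main theorem and four special cases.

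## 2. The approximation scheme

This section describes the scheme and its possible competitors, then converts the super-geometric rate into an iteration bound.

### 2.1. Choice of the target

The scheme starts from an upper bound $z^{-1}:=UB\ge z^\star$. At iteration $k\ge0$, it finds a vertex $\boldsymbol\lambda^k$ that is optimal for $AMP(z^{k-1})$, with cost $z^k$, sum $s^k$ and ratio $\mu^k\le0$. It stops when $\mu^k=0$, which happens exactly when $z^{k-1}=z^\star$. Let $T(m,C)$ be the largest number of approximation problems it solves, over all instances, initial bounds and choices of optimal vertices.

By the Charnes–Cooper transformation [3] and linear programming duality,

$$\mu(t)=\max\ \mu\quad\text{s.t.}\quad \mathbf 1\mu+\mathbf A^\intercal\boldsymbol\pi\le\mathbf c,\quad \mathbf 1^\intercal\boldsymbol\pi\ge t. \tag{4}$$

An *answer* to $AMP(t)$ consists of an optimal solution of (4) and an optimal vertex of (2). The vertex is given by the columns, costs and values of its positive variables.

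A *rule* knows $m$ and $C$, submits targets one at a time and receives an answer to each. The targets may lie on either side of $z^\star$, and computation between them is free. The rule has no other access to $\mathbf A$ and $\mathbf c$. It must eventually output $z^\star$, whichever valid answers it receives. Let $T^\star(m,C)$ be the smallest worst-case number of targets of a deterministic rule. The scheme with $UB=mC$ is such a rule, so $T^\star(m,C)\le T(m,C)$.

### 2.2. An upper bound

The following argument is the standard one for the discrete Newton method [8]. We include it to identify the leading constant.

**Proposition 1.** *Let $\Delta$ bound the absolute values of the subdeterminants of $\mathbf A$. If the scheme solves $k+4$ approximation problems, with $k\ge1$, then*

$$(k/\ln m)^k\le m(m+1)C\Delta .$$

*In particular, $T(m,C)\le(1+o(1))L/\ln L$.*

**Proof.** We have $\mu^j<0$ for $j\le k+2$, and $\mu^js^j=z^j-z^{j-1}$. Since $\boldsymbol\lambda^{j+1}$ is feasible for $AMP(z^{j-1})$,

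$$\mu^js^{j+1}\le z^{j+1}-z^{j-1}=\mu^js^j+\mu^{j+1}s^{j+1}.$$

For $1\le j\le k$, it follows that

$$0<\frac{\mu^{j+1}}{\mu^j}\le1-\frac{s^j}{s^{j+1}}\le\ln\frac{s^{j+1}}{s^j}.$$

These logarithms sum to at most $\ln m$, and $|\mu^1|\le mC$. The arithmetic–geometric mean inequality gives $|\mu^{k+1}|\le mC(\ln m/k)^k$.

The vertex $\boldsymbol\lambda^{k+1}$ is not optimal for the *MP*, so it has an edge direction $\mathbf d$ with $\mathbf c^\intercal\mathbf d<0$. An edge direction has minimal support in the kernel of $\mathbf A$. By Cramer's rule, we can scale $\mathbf d$ to have at most $m+1$ nonzero entries, all integers of absolute value at most $\Delta$. As $\boldsymbol\lambda^{k+1}$ minimizes $(\mathbf c-\mu^{k+1}\mathbf 1)^\intercal\boldsymbol\lambda$,

$$1\le-\mathbf c^\intercal\mathbf d\le|\mu^{k+1}|\,\mathbf 1^\intercal\mathbf d\le|\mu^{k+1}|(m+1)\Delta .$$

This proves the first claim. Hadamard's inequality allows $\Delta=m^{m/2}$, so $k\ln(k/\ln m)\le(1+o(1))L$. If $k\ge L/\ln L$, then $\ln(k/\ln m)\ge(1-o(1))\ln L$, and the second claim follows. □

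## 3. Hard master problems

The objective of (2) depends only on the point $(s,\mathbf c^\intercal\boldsymbol\lambda)$. We first describe a difficult configuration of such points, then produce it with set partitioning constraints.

### 3.1. A configuration in the plane

A *ladder* of height $K\ge2$ consists of positive numbers $\delta_1,\ldots,\delta_K$ and $\sigma_1<\cdots<\sigma_{2K-1}$ such that, for $1\le i<K$,

$$\eta_i:=\frac{3\delta_{i+1}}{\delta_i}\le\frac12,\qquad \sigma_i\le(1-\eta_i)\sigma_{i+1},\qquad \sigma_{2K-i-1}\le(1-\eta_i)\sigma_{2K-i}. \tag{5}$$

For a binary word $w=w_1\cdots w_i$ of length $0\le i\le K$, let

$$\zeta(w):=\sum_{j=1}^K\delta_j-\sum_{j=1}^iw_j\delta_j .$$

If $i\ge1$, the *points of $w$* are $(\sigma_i,\zeta(w))$ and $(\sigma_{2K-i},\zeta(w))$. The *points of the ladder* are those of all these words.

**Proposition 2.** *Let $w$ have length $1\le i<K$, and let $|t-\zeta(w)|\ge\delta_i/2$. Then one of the points of $w$ has a strictly smaller ratio $(z-t)/s$ than every point $(s,z)$ of every proper extension of $w$.*

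**Proof.** Put $\rho:=|t-\zeta(w)|$. A point $(s,z)$ of a proper extension has $\sigma_{i+1}\le s\le\sigma_{2K-i-1}$. Since $\delta_{j+1}\le\delta_j/6$, it also satisfies

$$|z-\zeta(w)|\le\tfrac65\delta_{i+1}<\tfrac12\eta_i\delta_i\le\eta_i\rho .$$

If $t>\zeta(w)$, then

$$\frac{z-t}{s}>-\frac{(1+\eta_i)\rho}{s}\ge-\frac{(1-\eta_i^2)\rho}{\sigma_i}>\frac{\zeta(w)-t}{\sigma_i}.$$

If $t<\zeta(w)$, then $(z-t)/s>(1-\eta_i)\rho/s\ge(\zeta(w)-t)/\sigma_{2K-i}$. □

We say that an *MP* *realizes* a finite list of points $P=(s_P,z_P)$ *at scale* $\varepsilon>0$ if it has one distinguished variable $\lambda_P$ per point, called a *selector*, with the following two properties. First, the vector $\boldsymbol\alpha:=(\lambda_P/\varepsilon)_P$ ranges exactly over the unit simplex as $\boldsymbol\lambda$ ranges over the feasible set. Second, every feasible solution satisfies

$$\mathbf 1^\intercal\boldsymbol\lambda=\sum_P\alpha_Ps_P,\qquad \mathbf c^\intercal\boldsymbol\lambda=\varepsilon\sum_P\alpha_Pz_P. \tag{6}$$

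An optimal solution of $AMP(\varepsilon t)$ then uses only selectors whose points minimize $(z_P-t)/s_P$. Deleting some, but not all, of the selectors leaves a realization of the remaining points.

The next proof uses the same adversary idea as [10, Lemma 4.1]: of two candidate values, keep the one farther from the query. Here the adversary acts only by deleting columns, which preserves the dual answers as well as the primal ones.

**Proposition 3.** *Suppose that an MP with $m$ rows and costs in $\{0,\ldots,C\}$ realizes the points of a ladder of height $K$. Then:*

(a) *$T^\star(m,C)\ge K$;*

(b) *every randomized rule that never errs submits at least $K/2$ targets in expectation in the worst case;*

(c) *on one instance, the scheme with $UB=mC$ solves more than $K$ approximation problems, however ties are broken.*

**Proof.** Let $MP[w]$ be obtained by keeping only the selectors of the prefixes and extensions of $w$, including $w$ itself. The hard instances are $MP[\omega]$ for $\omega\in\{0,1\}^K$, with optimal values $\varepsilon\zeta(\omega)$.

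To answer a target $\varepsilon t$ on $MP[\omega]$, read $\omega$ from the left. Stop at the first $i$ such that $|t-\zeta(\omega_1\cdots\omega_i)|\ge\delta_i/2$ or $i=K$, and let $w:=\omega_1\cdots\omega_i$. Return an answer for $MP[w]$, chosen as a function of $w$ and $t$ only.

By Proposition 2, the returned vertex uses no selector of a proper extension of $w$. Only such selectors are deleted in passing from $MP[w]$ to $MP[\omega]$. The vertex thus remains a vertex, and the dual solution remains feasible with the same value. Hence the answer is valid for $MP[\omega]$.

The answers depend only on the bits read so far, whereas the optimal value depends on $\omega_K$. A rule therefore cannot finish before all $K$ bits have been read. Moreover, whenever bit $i$ is read, at least one of its two values stops the reading, because the two resulting values of $\zeta$ differ by $\delta_i$.

For (a), fix each bit to a stopping value when it is first read. Each target then uncovers at most one new bit.

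For (b), draw $\omega$ uniformly. For each $i$, the target that first reads bit $i$ stops there with probability at least $1/2$. Different bits for which this happens correspond to different targets, so the expected number of targets is at least $K/2$.

For (c), take $\omega=1\cdots1$ and let $\zeta_i$ be the value of its prefix of length $i$. We have $mC\ge\varepsilon\zeta_0$, because $\varepsilon\zeta_0=\varepsilon\zeta(0)$ is the cost of a feasible solution of the full realization. If a target is at least $\varepsilon\zeta_{i-1}$ with $i<K$, Proposition 2 shows that the next one is at least $\varepsilon\zeta_i$. The first $K$ targets thus all exceed $z^\star=\varepsilon\zeta_K$. □

### 3.2. Two binary systems

A ladder requires very small cost differences and many different sums. We obtain both from linear systems with binary coefficients.

A *binary system* of order $N$ is a nonsingular matrix $\mathbf M\in\{0,1\}^{N\times N}$, together with a set $I$ of indices at which $\mathbf x:=\mathbf M^{-1}\mathbf e_1$ is positive. The numbers $x_i$, $i\in I$, are its *weights*. The system is *$\kappa$-stable* if $|\xi_i|\le\kappa\|\mathbf M\boldsymbol\xi\|_\infty$ for all $\boldsymbol\xi\in\mathbb R^N$ and $i\in I$. Equivalently, the rows of $\mathbf M^{-1}$ indexed by $I$ have $\ell_1$-norm at most $\kappa$. Stability is what will let us satisfy the nonnegativity constraints of (1).

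Håstad [5] and Alon and Vũ [1] use Hadamard matrices to produce numbers of size $N^{(1/2-o(1))N}$ from systems of order $N$. We also start from a Hadamard design, but we need a stable system and a whole geometric sequence of small numbers.

**Proposition 4.** *For every prime $p=4h-1\ge11$, with $h$ an integer, there is a 4-stable binary system of order $2p$ with weights $h^{-1},\ldots,h^{-(p-2)}$.*

**Proof.** For $0\le i,j<p$, let $D_{ij}=1$ if $i-j$ is a nonzero square modulo $p$, and $D_{ij}=0$ otherwise. In this matrix of Paley [6], each column has $2h-1$ ones and any two columns share $h-1$ ones. Thus $\mathbf D^\intercal\mathbf D=h\mathbf I+(h-1)\mathbf J$.

Consider the following $2p$ equations in $x_0,\ldots,x_{p-1},y_0,\ldots,y_{p-1}$:

$$x_0=1,\qquad \mathbf 1^\intercal\mathbf x=0,\qquad \mathbf D\mathbf x+\mathbf y=\mathbf 0,\qquad (\mathbf D^\intercal\mathbf y)_i+x_{i-1}=0\quad(1\le i\le p-2).$$

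Their coefficients are binary. For arbitrary $\mathbf x,\mathbf y$ and $1\le i\le p-2$,

$$hx_i-x_{i-1}=\big(\mathbf D^\intercal(\mathbf D\mathbf x+\mathbf y)\big)_i-(h-1)\mathbf 1^\intercal\mathbf x-\big((\mathbf D^\intercal\mathbf y)_i+x_{i-1}\big). \tag{7}$$

Suppose that the left-hand sides of all $2p$ equations have absolute value at most $\beta$. Then $|x_0|\le\beta$, and (7) gives $h|x_i|\le|x_{i-1}|+(3h-1)\beta$. As $h\ge3$, induction yields $|x_i|\le4\beta$ for $i\le p-2$. When $\beta=0$, we also get $x_{p-1}=0$ and $\mathbf y=\mathbf 0$, so the matrix is nonsingular. Finally, (7) shows that the solution of the system has $x_i=h^{-i}$ for $i\le p-2$. □

The second matrix and its subset sum property are due to Shah [9]. We change the normalizing equation and add the stability estimate.

**Proposition 5.** *Let $b\ge9$ be an integer and $\ell:=\lceil\log_2b\rceil+1$. There are a $4b$-stable binary system of order $b+\ell$ with $b$ weights, and an integer $G\ge2^{b-3}$, such that each of $0,1/G,2/G,\ldots,1$ is the sum of a subset of the weights.*

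**Proof.** The unknowns are $x_1,\ldots,x_b$ and $\bar x_j$ for $b-\ell<j\le b$. Put $x_j:=0$ for $j\le0$. For $2\le i\le b$, let $j(i)$ be the largest index not exceeding $b$ that is congruent to $i$ modulo $\ell$, and define

$$R_i:=x_{i-\ell}+\cdots+x_{i-1}-x_i,\qquad E_i:=R_i+R_{i+\ell}+\cdots+R_{j(i)}+x_{j(i)}+\bar x_{j(i)}.$$

The positive terms of $E_i$ are distinct, and each negative term cancels one of them. Hence the $b+\ell$ equations

$$x_b=1,\qquad x_j+\bar x_j=0\quad(b-\ell<j\le b),\qquad E_i=0\quad(2\le i\le b)$$

have binary coefficients.

Suppose that all their left-hand sides have absolute value at most $\beta$. Each $R_i$ equals $E_i-E_{i+\ell}$ or $E_i-(x_i+\bar x_i)$, so $|R_i|\le2\beta$. From $R_2=x_1-x_2$ and $R_{i+1}-R_i=2x_i-x_{i+1}-x_{i-\ell}$, we get

$$|x_1|\le|x_2|+2\beta,\qquad |x_i|\le\tfrac12\big(|x_{i+1}|+|x_{i-\ell}|\big)+2\beta\quad(2\le i<b).$$

Set $\phi_1:=\ell+3$, and $\phi_i:=\ell+i$ for all other $i>-\ell$. Then $\phi_2=\phi_1-1$. Since $\ell\ge5$, we also have $\frac12(\phi_{i+1}+\phi_{i-\ell})\le\phi_i-1$ for $i\ge2$.

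Let $\theta:=\max_{1\le i\le b}|x_i|/\phi_i$. If the maximum is attained at some $i<b$, then $\theta\phi_i\le\theta(\phi_i-1)+2\beta$, so $\theta\le2\beta$. If it is attained at $b$, then $\theta\le\beta$. Thus $|x_i|\le2\beta(b+\ell)\le4b\beta$ for all $i$. This proves stability, and the case $\beta=0$ proves nonsingularity.

The solution is $x_i=g_i/g_b$, where $g_i=0$ for $i\le0$, $g_1=1$, and $g_i=g_{i-\ell}+\cdots+g_{i-1}$ for $i\ge2$. Because $g_i\le g_1+\cdots+g_{i-1}$ for $i\ge2$, induction shows that every integer from $0$ to $g_1+\cdots+g_b$ is a subset sum. Take $G:=g_b$. We have $g_2=1$, $g_i\le2^{i-1}$, and $g_{i+1}=2g_i-g_{i-\ell}$ for $i\ge2$. Therefore $g_{i+1}/2^{i+1}\ge g_i/2^i-2^{-\ell-2}$, and

$$G/2^b\ge\tfrac14-b\,2^{-\ell-2}\ge\tfrac18 .\qquad\square$$

### 3.3. Realization by set partitioning constraints

We now embed both systems in one master problem. Each takes only two rows more than its order, which is essential for the leading constant.

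**Proposition 6.** *Let $p,h,b,\ell,G$ be as in Propositions 4 and 5. Let $W\ge0$ and $r$ be integers with $2^r\ge4\max\{p,b^2\}$, and put $\varepsilon:=2^{-r}$. Consider any finite nonempty list of points of the form*

$$s_P=7-\varepsilon+(W+1-2\varepsilon)\frac{j_P}{G},\qquad z_P=\gamma_P+\sum_{i\in S_P}h^{-i}, \tag{8}$$

*where $j_P\in\{0,\ldots,G\}$, $\gamma_P\in\{0,\ldots,C\}$ and $S_P\subseteq\{1,\ldots,p-2\}$. This list is realized at scale $\varepsilon$ by an MP with $2p+b+\ell+4r+W+6$ rows and costs in $\{0,\ldots,C\}$.*

**Proof.** Every row below says that a sum of distinct nonnegative variables equals one. We use two kinds of blocks.

*Meters.* Take a $\kappa$-stable binary system $(\mathbf M,I)$ of order $N$, with $\mathbf x=\mathbf M^{-1}\mathbf e_1$. A *load* is a vector $\mathbf q$ whose entries are sums of distinct selectors, with $q_i=0$ outside $I$. The meter has new variables $u_0,v_0$ and $\mathbf u,\mathbf v\in\mathbb R^N$, except that $u_1$ is omitted and read as zero. Its $N+2$ rows are

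$$\mathbf M^\intercal\mathbf u+(\mathbf J-\mathbf M^\intercal)\mathbf v+v_0\mathbf 1+\mathbf q=\mathbf 1,\qquad u_0+\mathbf 1^\intercal\mathbf u=1,\qquad v_0+\mathbf 1^\intercal\mathbf v=1 .$$

The new variables sum to 2. Given the last row, the first $N$ rows are equivalent to $\mathbf v-\mathbf u=(\mathbf M^\intercal)^{-1}\mathbf q$. In particular, the *output* $v_1$ equals $\mathbf x^\intercal\mathbf q$.

The meter has a nonnegative solution whenever $\kappa\,\mathbf 1^\intercal\mathbf q\le1$. Indeed, $(\mathbf M^\intercal)^{-1}\mathbf q$ then has $\ell_1$-norm at most one, and its first entry $\mathbf x^\intercal\mathbf q$ is nonnegative. Its positive and negative parts can therefore serve as $\mathbf v$ and $\mathbf u$.

*Doublers.* Let the *input* $a_0$ be a sum of distinct existing variables. The doubler has new variables $a_j,a_j'$ for $1\le j\le r$, and $f$. Its $2r+1$ rows are

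$$\sum_{i=0}^ra_i+f=1,\qquad a_j'+\sum_{0\le i\le r,\ i\ne j}a_i+f=1,\qquad a_j'+\sum_{i=j}^ra_i+f=1\qquad(1\le j\le r).$$

Subtracting the first row from the others gives $a_j'=a_j=a_0+\cdots+a_{j-1}$. The rows are thus equivalent to $a_j=a_j'=2^{j-1}a_0$ and $f=1-2^ra_0$.

*Assembly.* Create one selector $\lambda_P$ of cost $\gamma_P$ per point, and add the following blocks. All costs not mentioned are zero.

1. Add a doubler with input $\sum_P\lambda_P$ and with $f$ omitted. It forces $\sum_P\lambda_P=\varepsilon$. Its variables and the selectors together sum to $2-\varepsilon$.
2. Add a meter for Proposition 4, in which $\lambda_P$ loads the weights $h^{-i}$, $i\in S_P$. Give its output cost one.
3. Add a meter for Proposition 5, in which $\lambda_P$ loads a subset of weights of total $j_P/G$. Its output is $\varepsilon X$, where $X:=\sum_P\alpha_Pj_P/G\in[0,1]$.
4. Add a doubler whose input is this last output. Then $f=1-X$, and the new variables sum to $1+(1-2\varepsilon)X$.
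5. Add $W$ rows $f+f_i=1$, each with a new variable $f_i$. These variables sum to $WX$.

The two loads total at most $\varepsilon p$ and $\varepsilon b$. By the choice of $r$, both meters are feasible for every $\boldsymbol\alpha$ in the unit simplex, and so are the other blocks. Every feasible solution has cost $\varepsilon\sum_P\alpha_Pz_P$, and its variables sum to

$$(2-\varepsilon)+2+2+1+(W+1-2\varepsilon)X=\sum_P\alpha_Ps_P .$$

This is (6). The number of rows is $2(2r+1)+(2p+2)+(b+\ell+2)+W$. □

## 4. The number of approximations

It remains to fit a tall ladder into the grid (8).

### 4.1. Matching bounds

**Theorem 1.** *Uniformly over integers $C\ge1$ with $\ln C\le2^m/m^{10}$,*

$$T(m,C)=(1+o(1))\frac{L}{\ln L}\qquad\text{and}\qquad T^\star(m,C)=(1+o(1))\frac{L}{\ln L}.$$

*In the same range, every randomized rule that never errs submits at least $(\frac12-o(1))L/\ln L$ targets in expectation in the worst case.*

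**Proof.** By Propositions 1 and 3, it suffices to realize a ladder of height $(1-o(1))L/\ln L$ with $m$ rows and costs in $\{0,\ldots,C\}$. Let $m$ be large and set

$$W:=\lceil8e^{24}\rceil,\qquad Q:=\lceil L\rceil,\qquad b:=\lceil\log_2(8(W+1)Q)\rceil,\qquad r:=\lceil\log_2(4m^2)\rceil .$$

Then $G\ge(W+1)Q$, so consecutive values of $s_P$ in (8) differ by at most $1/Q$.

The assumption on $C$ gives $b\le m-10\log_2m+O(1)$, while $\ell+4r\le9\log_2m+O(1)$. Hence

$$m':=m-(b+\ell+4r+W+6)$$

tends to infinity. It also satisfies $m'=m-O(\ln L)$. Let $p=4h-1$ be the largest prime congruent to 3 modulo 4 with $2p\le m'$. The prime number theorem for arithmetic progressions gives $p=(1-o(1))m'/2$. Proposition 6 now applies with at most $m$ rows, and repeating a row brings their number to exactly $m$.

Put $K_1:=\lfloor\ln C/\ln Q\rfloor$ and $K:=K_1+p-2$. Take for $\delta_1,\ldots,\delta_K$ the sequence

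$$Q^{K_1-1},\ldots,Q,1,\quad h^{-1},\ldots,h^{-(p-2)}, \tag{9}$$

whose first group is empty if $K_1=0$. That group sums to at most $Q^{K_1}\le C$, so every $\zeta(w)$ has the form required in (8). Since $\ln L\ge\ln m$,

$$K\ge(1-o(1))\left(\frac{\ln C}{\ln L}+\frac m2\right)-O(\ln L)\ge(1-o(1))\frac L{\ln L}.$$

Each $\eta_i$ equals $3/Q$ or $3/h$, so $\max_i\eta_i=o(1)$. Furthermore,

$$\frac KQ\le\frac1{\ln Q}+\frac mL=o(1),\qquad \sum_i\eta_i\le\frac{3K_1}Q+\frac{3p}h\le12+o(1).$$

Let $\sigma_1:=7-\varepsilon$. Choose each subsequent $\sigma$ as the smallest term of the progression in (8) that satisfies (5), temporarily allowing $j_P>G$. Each step multiplies $\sigma$ by at most $(1-\eta_i)^{-1}+1/Q$, and each $\eta_i$ governs two steps. Therefore

$$\ln\frac{\sigma_{2K-1}}{\sigma_1}\le(2+o(1))\sum_i\eta_i+\frac{2K}Q. \tag{10}$$

The right-hand side is at most $24+o(1)$. It follows that $\sigma_{2K-1}\le W$, so no index exceeds $G$. Proposition 6 thus realizes the points of this ladder. □

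Formula (3) is a restatement of the theorem. The term $m/2$ dominates when $\ln C\le m$, and the other term dominates when $\ln C\ge m\ln^2m$. In between, $\ln L$, $\ln m$ and $\ln\ln C$ are asymptotically equal.

**Interpretation.** In the stated range, the super-geometric rate and Hadamard's inequality account for the entire worst case, leading constant included. By Proposition 3(c), no tie-breaking rule helps the scheme. A better deterministic guarantee would require a different approximation problem or more information, such as the unused columns generated while solving it.

The theorem does not bound the complexity of solving (1) by other means, and it does not describe typical instances. We have not tried to reduce the very large constant $W$. Propositions 8 and 9 below do without it.

### 4.2. Special cases

**Binary costs.** For $C=1$, Theorem 1 gives $(\frac12+o(1))m$ approximations. Here $K_1=0$, so the hard instances have $O(m)$ columns, exactly one of which has a nonzero cost.

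**Unrestricted costs.** There are only $2^m-1$ possible columns, and the scheme can need nearly that many approximations. The instances below have exponentially many columns and exponentially long costs.

**Proposition 7.** *For large $m$, the worst-case number of approximations solved by the scheme, over all real cost vectors, lies between $2^m/m^{11}$ and $O(2^mm^2\ln m)$.*

**Proof.** For the lower bound, apply Theorem 1 with $C=\lfloor\exp(2^m/m^{10})\rfloor$, for which $\ln L=(1+o(1))m\ln2$.

For the upper bound, let $\bar{\mathbf c}\ge\mathbf 0$ be the reduced costs for an optimal dual solution of (1), so that $z^k-z^\star=\bar{\mathbf c}^\intercal\boldsymbol\lambda^k$. If $\boldsymbol\lambda^k$ is non-optimal and $\gamma>0$ is the largest reduced cost in its support, then

$$\gamma/\Delta\le z^k-z^\star\le m\gamma,\qquad\text{where }\Delta=m^{m/2}.$$

Comparing $\boldsymbol\lambda^k$ with an optimal solution of (1) in $AMP(z^{k-1})$ gives $z^k-z^\star\le(1-1/m)(z^{k-1}-z^\star)$. Each value of $\gamma$ therefore occurs at most $1+m\ln(m\Delta)$ times. Only the cheapest copies of a column can be used in $\boldsymbol\lambda^k$, so $\gamma$ takes fewer than $2^m$ values. □

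**Nearly constant sums.** If $s$ is constant on the feasible set, the first approximation already solves (1). A variation that tends to zero is enough to retain half of the worst case.

**Proposition 8.** *In the range of Theorem 1, every deterministic rule needs at least $(\frac12-o(1))L/\ln L$ targets in the worst case, even on instances whose feasible solutions all have $s=7+o(1)$.*

**Proof.** Repeat the proof of Theorem 1 with $W=0$, keeping only the even powers of $h$ in the second group of (9). The height becomes $K_1+(p-3)/2\ge(\frac12-o(1))L/\ln L$. Now $\sum_i\eta_i\le3K_1/Q+3p/h^2=o(1)$. By (10), $\sigma_{2K-1}=7+o(1)$, which is below the last grid value $8-3\varepsilon$. Propositions 6 and 3 apply as before, and (6) bounds $s$. □

**Sparse columns.** The meters have dense columns. For the scheme itself with binary costs, sparsity saves only a logarithmic factor. The proof encodes a linear system by elementary additions, as is customary in reductions between linear programs (see, e.g., [7]).

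**Proposition 9.** *With binary costs and at most three ones per column, the worst-case number of approximations solved by the scheme is $\Theta(m/\ln m)$.*

**Proof.** The upper bound is Proposition 1 with $\Delta=3^{m/2}$.

For the lower bound, let $K$ be a power of two and $Q:=K^3$. For $\alpha_1,\ldots,\alpha_K\ge0$, impose $F_1=1$ and

$$F_i=\alpha_i+F_{i+1},\qquad X_i=F_i/K+X_{i+1},\qquad Y_i=(\alpha_i+Y_{i+1})/Q\qquad(1\le i\le K),$$

where terms of index $K+1$ are omitted. Then $\boldsymbol\alpha$ ranges over the unit simplex, $X_1=\sum_ii\alpha_i/K$ and $Y_1=\sum_iQ^{-i}\alpha_i$. Perform the divisions by repeated halving. Besides $F_1=1$, this gives $O(K\ln K)$ equations of the forms $x=v$ and $x+y=v$, where $x$ and $y$ may coincide. All variables stay in $[0,1]$.

Replace a variable $x$ with $k$ occurrences by a chain of columns $x^1,\bar x^1,\ldots,x^k,\bar x^k$, in which consecutive variables are required to sum to one. Assign one pair to each occurrence, and write the equations as $x+\bar v=1$ or $x+y+\bar v=1$. Add one unpaired column $o$ with the row $o+\bar X_1=1$, counted as an occurrence of $X_1$. Give cost one to a single copy of $Y_1$ and cost zero to all other columns. Each column has at most three ones.

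Take the largest $K$ for which at most $m$ rows are used, so that $K=\Theta(m/\ln m)$. Cover each remaining row by its own new zero-cost column. Since each pair sums to one, there is a number $N=O(K\ln K)$ such that every feasible solution satisfies

$$(s,\mathbf c^\intercal\boldsymbol\lambda)=\sum_i\alpha_i\,\big(N+i/K,\ Q^{-i}\big).$$

For large $m$, we have $Q\ge K(N+1)$. If $t\ge Q^{1-i}$ and $i<j\le K$, then

$$\frac{t-Q^{-i}}{N+i/K}\ge\frac{(1-1/Q)\,t}{N+i/K}\ge\frac{t}{N+(i+1)/K}>\frac{t-Q^{-j}}{N+j/K}.$$

An optimal solution of $AMP(t)$ thus has $\alpha_j=0$ for $j>i$, and the next target is at least $Q^{-i}$. From any $UB\ge1$, the scheme solves at least $K$ approximation problems. □

## References

[1] N. Alon, V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] H. Bouarab, G. Desaulniers, J. Desrosiers, J.B. Gauthier, Linear fractional approximations for master problems in column generation, Oper. Res. Lett. 45 (2017) 503–507.

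[3] A. Charnes, W.W. Cooper, Programming with linear fractional functionals, Naval Res. Logist. Quart. 9 (1962) 181–186.

[4] D. Dadush, Z.K. Koh, B. Natura, L.A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[5] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[6] R.E.A.C. Paley, On orthogonal matrices, J. Math. and Phys. 12 (1933) 311–320.

[7] D. Průša, T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, SIAM J. Optim. 29 (2019) 1745–1771.

[8] T. Radzik, Newton's method for fractional combinatorial optimization, in: Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[9] R. Shah, Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$, arXiv:2006.04701.

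[10] J. Wang, H. Chen, Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.
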